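# One State per Decade: Tight Bounds on Synaptic States for Coin-Flipping with Neuronal Assemblies

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain that reproduces the frequencies of events must store them, and its synapses appear to have few states. Dabagia, Mitropolsky, Papadimitriou and Vempala showed that noisy competition between two assemblies matches training frequencies to within $1/25$. Their plasticity rule moves to a new synaptic weight at every presentation. We determine how many synaptic states this mechanism needs in order to be accurate, after a burn-in, on all training sequences of length at most $N$. We allow every rule in which synapses are independent copies of one time-homogeneous finite-state chain driven by local activity.

In the limit of large, densely connected assemblies, $\lceil\log_{10}N\rceil+3$ states suffice for error $1/25$. Every fixed error below $1/4$ requires $\Omega(\log N)$ states, however many synapses there are. Reproducing the response of the ideal logarithmic rule to within $\varepsilon$ takes $(1+o(1))\,\pi^{-2}\ln N\ln(1/\varepsilon)$ states, as $\varepsilon\to0$ with burn-in between $\varepsilon^{-2}$ and $N^{o(1)}$. A stochastic rounding of the original rule attains this constant. By contrast, at fixed error and sufficiently large fixed burn-in, an unrestricted decoder reading $M\ge\log N$ synapses per assembly needs $\Theta(1+\log N/\log M)$ states.

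## 1 Introduction

Animals track how often events occur, and their choices often follow these frequencies. Dabagia, Mitropolsky, Papadimitriou and Vempala [1] proposed a mechanism for this in the NEMO model of the brain [2]. A context excites two assemblies, noise gives one of them a small lead, and recurrence turns the lead into a victory. They derived a Hebbian rule that makes a weight grow as the logarithm of the number of presentations. If the outcomes were presented $T_A$ and $T_B$ times, the first then wins with probability close to $T_A/(T_A+T_B)$. They offer this rule as a prediction about real synapses.

The rule is demanding. Its $T$-th increment is proportional to $1/T$, so over $N$ trials a synapse must distinguish about $N$ increasingly close levels. We ask how much of this precision is needed. The answer is not clear in advance, because the coin pools a very large number of synapses. If each changes state at random, their average can vary almost continuously even when each is binary. One might therefore expect large assemblies to need only a constant number of states.

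We show that pooling reduces $N$ states to order $\log N$, and no further.

- **A construction.** A stochastic rounding of the rule of [1] keeps the error below $1/25$ with $\lceil\log_{10}N\rceil+3$ states, once each outcome has been seen 400 times (Theorem 2).
- **A lower bound.** For any fixed error below $1/4$ and burn-in at most $\sqrt N$, every finite-state local rule needs $\Omega(\log N)$ states (Theorem 3). The rule may have hidden states, depression, decay and arbitrarily high gain.
- **The sharp constant.** Following the ideal logarithmic response to within $\varepsilon\to0$ takes $(1+o(1))\,\pi^{-2}\log N\log(1/\varepsilon)$ states, for burn-in between $\varepsilon^{-2}$ and $N^{o(1)}$ (Theorem 5). The rounded rule is optimal to leading order, so depression and hidden states gain nothing at this order.
- **Other readouts.** With $M\ge\log N$ synapses per assembly and an arbitrary decoder, the answer at fixed error and large fixed burn-in is $\Theta(1+\log N/\log M)$ (Theorem 6).

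The last result shows that the lower bound for the coin is not caused by a shortage of information. When $M$ is a power of $N$, synapses with constantly many states hold everything needed, but the coin cannot read it. Our proof is analytic. Each eigenvalue of the synaptic chain contributes at most about $\pi^2/2$ to a certain integral over logarithmic time scales, and accuracy at every scale forces this integral to be large.

## 2 Background

### 2.1 Synapses with few states

Plasticity at single hippocampal synapses can consist of switch-like events [3], and anatomical measurements have resolved about 26 synaptic strengths [4]. Theorists model such synapses as finite Markov chains [5]. The cascade model [6] uses geometrically decreasing transition probabilities. Benna and Fusi [7] obtain power-law forgetting from logarithmically many stochastically rounded variables.

Closest in spirit to our lower bounds is the work of Lahiri and Ganguli [8], who bound the memory curve of every Markov synapse with a given number of states. Their task is the recall of one pattern, and their bound improves with the number of synapses. Our bound for the coin does not.

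### 2.2 Related Work

The coin, its Gaussian response and the logarithmic rule are from [1]. Theorem 1 below adapts their coin-flipping theorem to random weights, in a dense regime. We know of no earlier bound on the number of synaptic states that this mechanism requires.

**Approximate counting.** The rounded rule turns out to be Morris's counter [9]. Flajolet [10] computed its mean, including a small periodic ripple. Lemma 7 is a version of that analysis with explicit errors. Hitron and Parter [11] implement Morris's counter with spiking neurons, and Nelson and Yu [12] determine the optimal number of bits for a single approximate counter. Single-counter lower bounds do not apply here, since the coin averages unboundedly many independent copies.

**Exponential sums.** The constant $\pi^2$ is familiar from approximating $1/x$ by exponential sums [13], and it appears in recent upper bounds for linear recurrences [14]. Recent lower bounds for long-memory kernels use Hankel rank [15] or treat sums with real rates [16]. These works approximate one prescribed function. Here each time scale supplies a different sequence, and the sequences share only their possibly complex eigenvalues. The error may also stay constant while the number of scales grows.

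We borrow the integral estimate in Lemma 9(a) from Newman's work on $|x|$ [17]. Squaring a Blaschke product to gain positivity is classical in rational approximation, and the contour in Lemma 9(b) is that of singularity analysis [18].

## 3 A Model of the Brain with Finite Synapses

Logarithms are natural unless a base is shown, and $\Phi$ is the standard Gaussian distribution function.

**Connectivity.** A brain area has $n$ neurons and contains disjoint assemblies $A,B$ of size $k$. A context $I$ of $k$ neurons lies in an input area. Each ordered pair within the area (loops included), and each pair from $I$ to the area, is a synapse independently with probability $p$. Recurrent synapses have weight $5$ inside $A$ and inside $B$, and weight $1$ otherwise. Synapses from $I$ to $A\cup B$ are trained and have weights in $[0,W]$. The other synapses from $I$ have weight $1$.

**The dynamical system.** To flip the coin, $I$ fires once, and independent $\mathcal N(0,\sigma^2kp)$ noise is added to the input of each neuron. The $k$ neurons with largest input form the cap $C_0$. After that, $C_{t+1}$ consists of the $k$ neurons with largest recurrent input from $C_t$. Weights are frozen during a flip. The coin *lands on $A$* if $C_t=A$ for all $t\ge3$.

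We write $\mathcal G$ for the graph together with its weights. We fix $p\in(0,1)$ and $W\ge3$, and let $n\to\infty$ with $\sigma\to\infty$ and $\sigma^2\log n=o(k)$. Set
$$\tau=\frac{\sigma}{k}\sqrt{\frac{\pi}{p}}.$$

**Plasticity rules.** An *$S$-state rule* consists of an initial distribution $u$ on $S$ states, two $S\times S$ stochastic matrices $P,Q$, and a vector $w$ giving the weight of each state. In a training trial, $I$ fires and then one assembly fires. Each synapse from $I$ to that assembly takes a step of $P$, and each synapse to the other assembly takes a step of $Q$. Synapses are initialized and updated independently. The rule is *Hebbian* if $Q$ is the identity.

A training sequence is a word $x$ in the letters $A,B$, with letter counts $T_A,T_B$. The mean weight $m_A(x)$ onto $A$ is $uP_1\cdots P_{|x|}w$, where $P_t=P$ if $x_t=A$ and $P_t=Q$ otherwise. Exchanging $P$ and $Q$ gives $m_B(x)$. The *score* is
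$$D(x)=\frac{m_A(x)-m_B(x)}{\tau}.$$
In statements about the score alone, $w/\tau$ may be any real vector. A word is *$(T_0,N)$-admissible* if $T_A,T_B\ge T_0$ and $T_A+T_B\le N$. We call the positive integer $T_0$ the burn-in and $N$ the horizon.

**Links.** The coin lands on $A$ with probability about $\Phi(D)$, while [1] fits its simulations with a softmax. To cover both, a *link* $\Psi$ is any distribution function with a continuous, positive, bounded and symmetric density.

**The rounded rule.** Given $h,c>0$ and an integer $J$, this Hebbian rule has states $0,\dots,J$ and starts at $0$. Under $P$, a state $j<J$ advances to $j+1$ with probability $e^{-hj}$ and otherwise stays put. State $J$ is absorbing. State $0$ has weight $1$, and state $j\ge1$ has weight $2+c\tau h(j-1)$.

For $1\le j<J$, the expected increment at weight $w$ is proportional to $e^{-w/(c\tau)}$. This is the exponential increment of [1], delivered in rare steps of fixed size.

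## 4 A Worked Example

The numbers in this section are evaluated from formulas; we ran no simulations. Let $X_T$ be the state of the rounded rule after $T$ presentations. Away from the burn-in and the top state, $h\,\mathbb EX_T$ equals $\log T$ plus a constant plus a periodic ripple (Lemma 7).

| Base $e^h$ | States per decade of horizon | Ripple, peak to peak |
|---|---|---|
| 10 | 1 | $0.084$ |
| 4 | 1.66 | $0.0038$ |
| 2 | 3.32 | $2.2\times10^{-6}$ |

The simulations of [1] use $k=500$, $p=0.1$ and $\sigma=5$, which gives $\tau\approx0.056$. For a billion trials, the rule of Theorem 2 then has twelve weights, approximately $1,\ 2,\ 2.08,\ 2.15,\dots,2.76$. This illustrates the scale only, since Theorem 1 is asymptotic.

## 5 Theoretical Results

**Outline.** Theorem 1 shows that the coin sees a trained population of synapses only through its score. Theorems 2 and 3 determine the order of the number of states, and Corollary 4 restates them for the network. Theorem 5 gives the sharp constant. Theorem 6 replaces the coin by an arbitrary decoder.

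**Theorem 1 (Coin-flipping with random weights).** *In the setting of Section 3, suppose the weights from $I$ to $A\cup B$ are independent of each other and of the graph. Suppose they are identically distributed within each assembly, with means $m_A,m_B\ge2$. Then*
$$\Pr(\text{the coin lands on }A\mid\mathcal G)-\Phi\!\left(\frac{m_A-m_B}{\tau}\right)\to0$$
*in probability, uniformly over the two weight distributions. The same holds with $A$ and $B$ exchanged.*

**Theorem 2 (One state per decade).** *The rounded rule with $h=\log10$, $c=1/1.702$ and $\lceil\log_{10}N\rceil+3$ states satisfies*
$$\left|\Phi(D(x))-\frac{T_A}{T_A+T_B}\right|\le0.0392<\frac1{25}$$
*on every $(400,N)$-admissible word.*

No rule improves on this by more than a constant factor, even if a much larger error is tolerated.

**Theorem 3 (Lower bound).** *For every link $\Psi$ and every $\varepsilon\in(0,1/4)$ there is $c_*>0$ with the following property. If $T_0\le\sqrt N$ and an $S$-state rule satisfies*
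$$\left|\Psi(D(x))-\frac{T_A}{T_A+T_B}\right|\le\varepsilon$$
*on every $(T_0,N)$-admissible word, then $S\ge c_*\log N$.*

**Corollary 4.** *Consider the network of Section 3, with a horizon $N$ that may depend on $n$.*

*(a) If $\log N=o(1/\tau)$, the rule of Theorem 2 eventually has weights in $[1,3]$. For each $(400,N)$-admissible word, with high probability over $\mathcal G$, the probability of landing on $A$ is within $1/25$ of $T_A/(T_A+T_B)$.*

*(b) Fix $\varepsilon<1/4$ and let $T_0\le\sqrt N$. Consider any rule, possibly depending on $n$, with $m_A,m_B\ge2$ on admissible words. Suppose that for each admissible word, with probability at least $1/2$ over $\mathcal G$, the probability of landing on $A$ is within $\varepsilon$ of $T_A/(T_A+T_B)$. Then, for large $n$, the rule has $\Omega(\log N)$ states, with a constant depending only on $\varepsilon$.*

The ideal analog rule of [1] has score $c\log(T_A/T_B)$. The next theorem gives the cost of approaching its response. For the logistic link and $c=1$, that response is exactly $T_A/(T_A+T_B)$.

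**Theorem 5 (Sharp constant).** *Fix a link $\Psi$ and $c>0$. Let $N\to\infty$ and $\varepsilon\to0$, with $\varepsilon^{-2}\le T_0\le N^{o(1)}$. The least number of states of a rule satisfying*
$$\left|\Psi(D(x))-\Psi\!\left(c\log\frac{T_A}{T_B}\right)\right|\le\varepsilon$$
*on every $(T_0,N)$-admissible word is*
$$(1+o(1))\,\frac{\log N\,\log(1/\varepsilon)}{\pi^2}.$$
*The rounded rule with $h=\pi^2/\log(1/\varepsilon)$ attains this bound.*

Finally, suppose that each assembly receives $M$ trained synapses. A *decoder* is any randomized map from the states of these $2M$ synapses to $\{A,B\}$. It is *$\varepsilon$-accurate* if, on every admissible word, its overall probability of returning $A$ is within $\varepsilon$ of $T_A/(T_A+T_B)$.

**Theorem 6 (Arbitrary readout).** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ such that:*

*(a) If an $S$-state rule has an $\varepsilon$-accurate decoder, then $N\le T_0(2SM)^{CS}$.*

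*(b) If $T_0,M\ge C$, then a rounded rule with at most $3+3\log N/\log M$ states has an $\varepsilon$-accurate decoder.*

*In particular, for fixed $T_0\ge C$ and $M\ge\max\{C,\log N\}$, the least number of states is $\Theta(1+\log N/\log M)$.*

## 6 Proofs

We prove the theorems first. They use Lemmas 7–10, which are stated and proved at the end of the section.

**Proof of Theorem 1.** Take any sequence of weight distributions and put $D=(m_A-m_B)/\tau$. By Hoeffding's inequality and the Gaussian tail bound, with high probability every initial input is within $O(\sigma\sqrt{k\log n})=o(k)$ of its mean. Hence $C_0\subseteq A\cup B$.

*The first cap.* Divide the inputs by $\sigma\sqrt{kp}$. The input of $i\in A$ becomes $m_A\sqrt{kp}/\sigma+U_i+Z_i$, where $Z_i$ is standard Gaussian and $U_i$ is determined by $\mathcal G$. Each $U_i$ is a sum of $k$ independent centered terms of size $O(1/(\sigma\sqrt k))$, and it has variance $\nu\le W^2/\sigma^2=o(1)$. The third absolute moments of these terms sum to $o(k^{-1/2})$. Replacing them one at a time by Gaussians gives, for fixed $y$,
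$$\mathbb E\,\Phi\!\left(U_i-\frac y{\sqrt k}\right)=\Phi\!\left(\frac{-y}{\sqrt{k(1+\nu)}}\right)+o(k^{-1/2})=\frac12-\frac y{\sqrt{2\pi k}}+o(k^{-1/2}).$$

Given $\mathcal G$, the number of $i\in A$ with $U_i+Z_i>y/\sqrt k$ is a sum of independent Bernoulli variables with parameters $\Phi(U_i-y/\sqrt k)$. These parameters are independent and have variance at most $\nu$. So the conditional mean is $k/2-y\sqrt{k/(2\pi)}+o(\sqrt k)$ and the conditional variance is $k/4+o(k)$, both in probability.

Fix $\delta>0$ and let $r=\lceil k/2+\delta\sqrt k\rceil$. Let $V_A$ be $\sqrt k$ times the $r$-th largest value of $U_i+Z_i$ in $A$. Define $V_B$ in the same way with rank $k-r+1$. By the Berry–Esseen theorem, their conditional laws converge in probability to $\mathcal N(-\delta\sqrt{2\pi},\pi/2)$ and $\mathcal N(\delta\sqrt{2\pi},\pi/2)$. They are conditionally independent.

When $C_0\subseteq A\cup B$, we have $|C_0\cap A|\ge r$ exactly when $\sqrt\pi D+V_A-V_B>0$. This event has conditional probability $\Phi(D-2\sqrt2\,\delta)+o(1)$.

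*Amplification.* Suppose that $C_0\subseteq A\cup B$ and $|C_0\cap A|\ge r$. The recurrent graph is independent of $C_0$. The next inputs are therefore independent, with variance $\Theta(k)$. Their means are at least $3kp+4p\delta\sqrt k$ in $A$, at most $3kp-4p\delta\sqrt k$ in $B$, and $kp$ elsewhere.

By Berry–Esseen and Hoeffding, there is $\rho=\rho(\delta,p)>0$ such that, with high probability, the level $3kp$ is exceeded by at least $(\frac12+\rho)k$ neurons of $A$ and at most $(\frac12-\rho)k$ others. Also, all of $A$ outranks every neuron outside $A\cup B$. Thus $C_1\subseteq A\cup B$ and $|C_1\cap A|\ge(\frac12+\rho)k$.

Since $C_1$ depends on the recurrent graph, we next argue uniformly. For a fixed $k$-set $C\subseteq A\cup B$, call a neuron atypical if its input from $C$ differs from its mean by more than $\rho pk$. These events are independent and have probability $e^{-\Omega(k)}$. The probability that some $C$ has more than $\sqrt k$ atypical neurons is at most $4^k(ne^{-\Omega(k)})^{\sqrt k}=o(1)$. For $C=C_1$, typical neurons of $A$ outrank all other typical neurons, so $|C_2\cap A|\ge k-\sqrt k$.

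With high probability every neuron has $(1+o(1))kp$ in-neighbors in $A$. Any cap with at least $k-\sqrt k$ members in $A$ then gives input $(5-o(1))kp$ to each neuron of $A$, and at most $(1+o(1))kp$ to the rest. So $C_t=A$ for all $t\ge3$.

By Markov's inequality, the failure probabilities above are also $o(1)$ conditionally on $\mathcal G$, in probability. The coin therefore lands on $A$ with conditional probability at least $\Phi(D-2\sqrt2\delta)-o(1)$. Likewise it lands on $B$ with conditional probability at least $\Phi(-D-2\sqrt2\delta)-o(1)$. The two events are disjoint, and letting $\delta\to0$ finishes the proof. ∎

**Proof of Theorem 2.** On admissible words the score is $D=ch(\mathbb EX_{T_A}-\mathbb EX_{T_B})$. Apply Lemma 7 with $q=1/10$, $T_0=400$ and $J=\lceil\log_{10}N\rceil+2$. We have
$$|\Gamma(iy)|^2=\frac{\pi}{y\sinh\pi y},\tag{1}$$
so the series in that lemma has terms $0.02087\ldots,\ 0.00020\ldots,$ each less than a fiftieth of the one before. The three terms of the lemma's bound are at most $0.085$, $0.015$ and $0.024$. Hence $|D-c\log(T_A/T_B)|\le0.124c$.

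Haley's inequality (see [19]) states that $|\Phi(y)-(1+e^{-1.702y})^{-1}|<0.01$ for all $y$. The total error is therefore at most $0.01+0.124/(1.702\sqrt{2\pi})<0.0392$. ∎

**Choosing a time scale.** The proofs of Theorems 3 and 5 share the following setup. A sequence $f(0),f(1),\dots$ *obeys* a monic polynomial $\chi(z)=\sum_i\chi_iz^i$ if $\sum_i\chi_if(t+i)=0$ for all $t\ge0$. By Cayley–Hamilton, $t\mapsto u'X^tw$ obeys the characteristic polynomial of $X$ for any row vector $u'$. If $X$ is stochastic, the roots lie in the closed unit disc.

In both lower bounds we may assume that $N$ is large and $S\le\log^2N$. Put $\eta=(\log N)^4/N$. The *scales* are the integers $a=2^i\max\{T_0,4\}$ with $i\ge0$ and $a\le1/(2\eta)$. Their number $L$ satisfies
$$L\log2\ge\log(N/T_0)-O(\log\log N).$$

For each scale we will define a sequence $f_a$. All of them will obey one real polynomial, of degree $d\le2S$, with roots in the closed unit disc. The damped sequences $g_a(t)=e^{-\eta t}f_a(t)$ then obey one real polynomial of degree $d$ with roots in the open disc. Let $\mathcal B$ be the function that Lemma 9 attaches to this polynomial and to a parameter $\gamma$. The intervals $(1/a,2/a)$ are disjoint, so by Lemma 9(a) some scale satisfies
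$$\int_{1/a}^{2/a}\log\frac1{|\mathcal B(s)|}\,\frac{ds}s\le\frac{\pi^2d}{2\gamma L}.\tag{2}$$

**Proof of Theorem 3.** Let $\delta=1/4-\varepsilon$ and
$$f_a(t)=D\big((AAAB)^a(ABBB)^t\big).$$
Every $f_a$ obeys the product of the characteristic polynomials of $PQ^3$ and $QP^3$, so $d=2S$. Take $\gamma=2/3$ and a scale $a$ satisfying (2). Constants below depend only on $\varepsilon$ and $\Psi$.

For $t\le N/8$ the word is admissible, and the frequency of $A$ in it is $\frac34-\frac t{2(a+t)}\in[\frac14,\frac34]$. In this range accuracy gives three facts:

- $|f_a(t)|\le K:=\Psi^{-1}(1-\delta)$;
- $f_a(t)\ge c_0:=\Psi^{-1}(\frac{1+\delta}2)>0$ when $t\le\delta a$;
- $f_a(t)\le0$ when $t\ge a/\delta$.

By Lemma 8, $|g_a|\le K$ everywhere and $g_a(t)\le K/N$ for all $t\ge a/\delta$. Since $\eta a\le1/2$, we also have $g_a(t)\ge c_0/2$ for $t\le\delta a$.

For a constant $H$, let
$$F(s)=\frac1{1+as/H}-\frac1{1+aHs}.$$
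A geometric variable on $\{0,1,\dots\}$ with mean $b$ has generating function $1/(1+b(1-z))$. So, in the notation of Lemma 9,
$$\Lambda_F(g_a)=\mathbb Eg_a(G_1)-\mathbb Eg_a(G_2),$$
where $G_1,G_2$ are geometric with means $a/H$ and $aH$. We have $\Pr(G_1>\delta a)\le1/(H\delta)$ and $\Pr(G_2<a/\delta)\le2/(H\delta)$. Fix $H$ so large that $\Lambda_F(g_a)\ge c_0/4$ for all large $N$.

By Lemma 9(c), $\Lambda_F(g_a)=\Lambda_{F(1-\mathcal B^2)}(g_a)$. Lemma 9(b) now gives
$$\frac{c_0}4\le C\int_{\partial\Sigma}\min\{|as|,|as|^{-1}\}\,|1-\mathcal B(s)^2|\,\frac{|ds|}{|s|}.\tag{3}$$

By (2), there is $s_0\in[1/a,2/a]$ with $\log(1/|\mathcal B(s_0)|)=O(S/L)$. Let $\mu$ be the harmonic measure on $\partial\Sigma$ seen from $s_0$. Pulling back the half-plane Poisson kernel under $s\mapsto s^\gamma$ gives
$$d\mu=\frac\gamma\pi\cdot\frac1{(|s|/s_0)^\gamma+(s_0/|s|)^\gamma}\,\frac{|ds|}{|s|}.$$
Since $\gamma\le1$, the right side of (3) is at most $C'\int|1-\mathcal B^2|\,d\mu$. The function $\mathcal B^2$ is bounded and analytic, with modulus $1$ on $\partial\Sigma$. Hence
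$$\int|1-\mathcal B^2|^2\,d\mu=2-2\mathcal B(s_0)^2\le4\log\frac1{|\mathcal B(s_0)|}=O(S/L).$$
By Cauchy–Schwarz, $c_0/4=O(\sqrt{S/L})$. Thus $S=\Omega(L)=\Omega(\log N)$. ∎

*Remark.* Random transitions are essential for reaching $\log N$ states. Suppose that $P$ and $Q$ are deterministic, and take $a=\lfloor\delta N/16\rfloor$. For $t\ge S$, the sequence $f_a$ is a difference of two sequences with periods $p_1,p_2\le S$. The average of $f_a(t+i+j)$ over $0\le i<p_1$ and $0\le j<p_2$ is then the same for all $t\ge S$. If $3S\le\delta a$, it is positive at $t=S$ and nonpositive at $t=\lceil a/\delta\rceil$, a contradiction. So deterministic rules need $\Omega(N)$ states.

**Proof of Corollary 4.** In (a), the largest weight is $2+O(\tau(1+\log N))$, and the claim follows from Theorems 1 and 2. In (b), the uniformity in Theorem 1 shows that $\Phi(D(x))$ is within $\varepsilon+o(1)$ of the frequency on all admissible words. Apply Theorem 3 with any error strictly between $\varepsilon$ and $1/4$. ∎

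**Proof of Theorem 5.** *Upper bound.* Take $h=\pi^2/\log(1/\varepsilon)$ and $J=\lceil h^{-1}\log(N/\varepsilon)\rceil$. By (1), the first term in Lemma 7 is $O(\sqrt h\,e^{-\pi^2/h})=o(\varepsilon)$. The second is $O(1/(hT_0))=o(\varepsilon)$, and the third is at most $h\varepsilon$. As $\Psi$ is Lipschitz, the error is $o(\varepsilon)$. The hypotheses imply $\log(1/\varepsilon)=o(\log N)$, so $J+1$ has the stated size.

*Lower bound.* Constants now depend only on $\Psi$ and $c$. Let
$$f_a(t)=c^{-1}D\big(A^{2a}B^a(AB)^t\big).$$
In each block $AB$, the synapses onto $A$ move by $PQ$ and those onto $B$ move by $QP$. These two matrices have the same characteristic polynomial, so we can take $d=S$. Let $\gamma=1-1/\log(1/\varepsilon)$, and choose a scale $a$ satisfying (2).

For $t\le N/8$ the word is admissible and $T_A/T_B\in[1,2]$. Since $\Psi^{-1}$ is locally Lipschitz, $f_a(t)$ is within $O(\varepsilon)$ of $\log\frac{2a+t}{a+t}$. Define
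$$g^*(t)=e^{-\eta t}\log\frac{2a+t}{a+t}=\int_0^\infty e^{-(\eta+y)t}\,(e^{-ay}-e^{-2ay})\,\frac{dy}y.$$
For $t>N/8$, both $g_a(t)$ and $g^*(t)$ are $O(1/N)$, the former by Lemma 8. So $\|g_a-g^*\|_\infty=O(\varepsilon)$.

We test with
$$F(s)=\mathcal B(s)^2\,\frac{as}{(1+as)^2}.$$
Lemma 9(c) gives $\Lambda_F(g_a)=0$. Since $\theta\le3\pi/4$, the integral $\int_{\partial\Sigma}|F|\,|ds|/|s|$ is bounded by an absolute constant. Lemma 9(b), with $\kappa\ge1-\gamma$, gives
$$|\Lambda_F(g^*)|=O\big(\varepsilon\log(1/\varepsilon)\big).\tag{4}$$

On the other hand, $\Lambda_F$ sends the sequence $\zeta^t$ to $F(1-\zeta)$ when $|\zeta|<1$. By Fubini's theorem,
$$\Lambda_F(g^*)=\int_0^\infty F(1-e^{-\eta-y})\,(e^{-ay}-e^{-2ay})\,\frac{dy}y.$$
The integrand is nonnegative, because $\mathcal B$ is real on $(0,\infty)$. Keep only those $y$ for which $s=1-e^{-\eta-y}$ lies in $[1/a,2/a]$. There $\eta\le s/2$ and $s\le1/2$, so $s/2\le y\le2s$. It follows that $ay\in[1/2,4]$ and $dy/y\ge ds/(2s)$. By Jensen's inequality and (2), for an absolute constant $c_1>0$,
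$$\Lambda_F(g^*)\ge c_1\int_{1/a}^{2/a}\mathcal B(s)^2\,\frac{ds}s\ge c_1\log2\cdot\exp\!\left(-\frac{\pi^2S}{\gamma L\log2}\right).$$
Comparing with (4),
$$S\ge\frac{\gamma L\log2}{\pi^2}\left(\log\frac1\varepsilon-\log\log\frac1\varepsilon-O(1)\right).$$
Finally, $\gamma\to1$ and $L\log2\ge(1-o(1))\log N$. ∎

**Proof of Theorem 6.** (a) We may assume $S\ge2$. Choose an integer $R$ with $\frac{R-1}{R+1}>2\varepsilon$. Apply Lemma 10 to $X=\operatorname{diag}(P,Q)$, with $d=2S$ and $\beta=c_2/(M^2d^5)$ for a small $c_2=c_2(\varepsilon)$. It gives a power $Y=X^t$ with
$$\|Y^d-Y^{R^2d}\|\le R^2d\,\|Y^d-Y^{d+1}\|=O(R^2\sqrt{c_2}/M).$$

Consider the words $A^{Rdt}B^{dt}$ and $A^{Rdt}B^{R^2dt}$. The joint laws of the $2M$ synapses after these words differ in total variation by $O(R^2\sqrt{c_2})$. Their frequencies of $A$ differ by $\frac{R-1}{R+1}$. If $c_2$ is small enough, no decoder is within $\varepsilon$ on both. Since $t\ge T_0$, the longer word must exceed the horizon. Thus $N<2R^2dt\le T_0(2SM)^{CS}$.

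(b) Take $q=e^{-h}=M^{-1/3}$ and $J=\lceil h^{-1}\log N\rceil+1$. We estimate each count $T$ separately. Put $y_j=Tq^j$. For $1\le j<J$, the time $U$ needed to reach state $j$ has mean at most $2q^{1-j}$, and
$$\Pr(X_T\le j)=\mathbb E(1-q^j)^{\max\{T-U,0\}}.$$
This exceeds $(1-q^j)^T$ by between $0$ and $q^j\mathbb EU\le2q$. Also, $e^{-y_j}$ exceeds $(1-q^j)^T$ by between $0$ and $q$.

Let $\hat e_j$ be the fraction of the $M$ synapses in states at most $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function is uniformly within $q$ of the true one, except with probability $2e^{-2Mq^2}$. In that case $|\hat e_j-e^{-y_j}|\le3q$ for all $1\le j<J$.

Let $j\ge1$ be the least index with $\hat e_j\ge\sqrt q$. We have $j\le J-1$, because $y_{J-1}\le1$. By minimality, $y_{j-1}\ge\ell:=\min\{T_0,h/3\}$ for large $M$, and so $y_j\ge q\ell$. The estimate $-\log\hat e_j$ differs from $y_j$ by $O(q)$ if $y_j\le1$, and by $O(\sqrt q)$ in any case. So $\hat T=-q^{-j}\log\hat e_j$ has relative error $O(1/\ell+\sqrt q)$.

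The decoder returns $A$ with probability $\hat T_A/(\hat T_A+\hat T_B)$, and acts arbitrarily if this is undefined. It is $\varepsilon$-accurate once $T_0$ and $M$ are large enough.

For the last assertion, either $S\ge\log N$, or $2SM\le2M^2$ and (a) applies. ∎

**Lemma 7.** *Let $X_T$ be the state of the rounded rule after $T$ presentations, and let $q=e^{-h}$. For $T_0\ge2$, the values of $h\,\mathbb EX_T-\log T$ on $T_0\le T\le N$ lie in an interval of length at most*
$$4\sum_{\ell\ge1}\left|\Gamma\!\left(\frac{2\pi i\ell}h\right)\right|+\frac{1+(1+0.55h)\left(1+\frac1{1-q}\right)}{T_0-1}+hNq^J.$$

*Proof.* Without the top state $J$, each presentation causes an advance beyond $J$ with probability at most $q^J$. So the top state lowers $h\mathbb EX_T$ by between $0$ and $hNq^J$. From now on let $J=\infty$.

Write $(q)_m=\prod_{i=1}^m(1-q^i)$ and $b_j=\prod_{i\ge j}(1-q^i)$. The moments $\mu_m(r)=\mathbb Eq^{mX_{r+1}}$, for $m\ge1$, are determined by
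$$\mu_m(0)=q^m,\qquad\mu_m(r+1)=\mu_m(r)-(1-q^m)\mu_{m+1}(r).$$
The solution is
$$\mu_m(r)=\frac1{(q)_{m-1}}\sum_{j\ge1}b_jq^{jm}(1-q^j)^r.$$
The recurrence is checked term by term. The initial condition is Euler's identity $\sum_{i\ge0}z^i/(q)_i=\prod_{i\ge0}(1-zq^i)^{-1}$ at $z=q^m$. Summing the expected increments $\mu_1$ gives
$$\mathbb EX_{r+1}=1+\sum_{j\ge1}b_j\big(1-(1-q^j)^r\big).$$

Put $y_j=rq^j$ for $j\in\mathbb Z$. Then $h\mathbb EX_{r+1}=\text{const}+H(r)+E(r)$, where
$$H(r)=h\sum_{j\ge1}(1-e^{-y_j})-h\sum_{j\le0}e^{-y_j},$$
$$E(r)=h\sum_{j\ge1}\big(e^{-y_j}-b_j(1-q^j)^r\big)+h\sum_{j\le0}e^{-y_j}.$$
We have $1-b_j\le q^j/(1-q)$, and $0\le e^{-rz}-(1-z)^r\le rz^2e^{-rz}$ for $z\in[0,1]$. Also $y_j\ge r$ for $j\le0$. Hence
$$0\le E(r)\le\frac hr\sum_{j\in\mathbb Z}\left(y_j^2+\frac{y_j}{1-q}\right)e^{-y_j}\le\frac{(1+0.55h)\left(1+\frac1{1-q}\right)}r.$$
The last step holds because $ye^{-y}$ and $y^2e^{-y}$ are unimodal, are bounded by $0.55$, and have integral $1$ against $dy/y$.

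With $\omega=2\pi/h$ and real $r>0$, Poisson summation gives
$$rH'(r)=h\sum_{j\in\mathbb Z}y_je^{-y_j}=\sum_{\ell\in\mathbb Z}\Gamma(1+i\ell\omega)\,r^{-i\ell\omega}.$$
Therefore $H(r)=\log r+\text{const}-\sum_{\ell\ne0}\Gamma(i\ell\omega)r^{-i\ell\omega}$. It remains to set $r=T-1$ and note that $0\le\log T-\log r\le1/r$. ∎

The next lemma is the reason that no bound on the gain is needed.

**Lemma 8.** *Let $f$ obey a polynomial of degree $d\le2\log^2N$ with roots in the closed unit disc, and suppose $|f(t)|\le K$ for $t\le N/8$. If $N$ exceeds an absolute constant and $\eta=(\log N)^4/N$, then $e^{-\eta t}|f(t)|\le K/N$ for all $t>N/8$.*

*Proof.* Let $\zeta_1,\dots,\zeta_d$ be the roots. Put $f^{(0)}=f$ and $f^{(j)}(t)=f^{(j-1)}(t+1)-\zeta_jf^{(j-1)}(t)$. Then $f^{(d)}=0$ and $|f^{(j)}(0)|\le2^dK$. Moreover,
$$|f^{(j)}(t+1)|\le|f^{(j)}(t)|+|f^{(j+1)}(t)|.$$
Downward induction on $j<d$ gives $|f^{(j)}(t)|\le2^dK(t+1)^{d-1-j}$. So $|f(t)|\le K(2t+2)^d$. For large $N$, the function $d\log(2t+2)-\eta t$ is decreasing on $t\ge N/8$ and is at most $-\log N$ at $t=N/8$. ∎

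**Lemma 9.** *Let $\chi$ be a real monic polynomial with roots $\zeta_1,\dots,\zeta_d$ in the open unit disc. For $\gamma\in[2/3,1)$, put $\theta=\pi/(2\gamma)$, $\kappa=-\cos\theta\ge1-\gamma$, and $\Sigma=\{s\ne0:|\arg s|\le\theta\}$. With principal powers, define*
$$\mathcal B(s)=\prod_{j=1}^d\frac{s^\gamma-\alpha_j}{s^\gamma+\overline{\alpha_j}},\qquad\alpha_j=(1-\zeta_j)^\gamma.$$
*Let $F$ be analytic near $\Sigma$, with $|F(s)|=O(\min\{|s|,|s|^{-1}\})$ on $\Sigma$. Expand $F(1-z)=\sum_{t\ge0}\varphi_tz^t$, and set $\Lambda_F(g)=\sum_t\varphi_tg(t)$ for bounded $g$.*

*(a) We have $|\mathcal B|\le1$ on $\Sigma$, with equality on the boundary rays. The function $\mathcal B$ is real on $(0,\infty)$, and*
$$\int_0^\infty\log\frac1{|\mathcal B(s)|}\,\frac{ds}s\le\frac{\pi^2d}{2\gamma}.$$

*(b) The coefficients satisfy*
$$\sum_t|\varphi_t|\le\frac1{2\pi\kappa}\int_{\partial\Sigma}|F(s)|\,\frac{|ds|}{|s|},$$
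*so $|\Lambda_F(g)|$ is at most $\|g\|_\infty$ times the right side.*

*(c) If $g$ obeys $\chi$, then $\Lambda_{F\mathcal B}(g)=0$.*

*Proof.* (a) The map $s\mapsto s^\gamma$ takes $\Sigma$ to the closed right half-plane without the origin, and $\operatorname{Re}\alpha_j>0$. This gives the claims about $|\mathcal B|$. The $\alpha_j$ are closed under conjugation, so $\mathcal B$ is real on $(0,\infty)$.

Consider one factor, with $\alpha=|\alpha|e^{i\phi}$. Substitute $y=s^\gamma/|\alpha|$ and use the symmetry $y\mapsto1/y$. The contribution of this factor to the integral is
$$\frac2\gamma\int_0^1\log\left|\frac{1+ye^{i\phi}}{1-ye^{-i\phi}}\right|\frac{dy}y=\frac4\gamma\sum_{\ell\ge1\text{ odd}}\frac{\cos\ell\phi}{\ell^2}\le\frac{\pi^2}{2\gamma}.$$

(b) Write Cauchy's formula for $\varphi_t$ in the variable $s=1-z$, and move the contour to $\partial\Sigma$. The decay of $F$ at $0$ and $\infty$ permits this. On the boundary rays, $|1-s|\ge\operatorname{Re}(1-s)=1+\kappa|s|$. So
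$$|\varphi_t|\le\frac1{2\pi}\int_{\partial\Sigma}\frac{|F(s)|\,|ds|}{(1+\kappa|s|)^{t+1}}.$$
Now sum over $t\ge0$.

(c) The function $(F\mathcal B)(1-z)$ is analytic in the unit disc and vanishes at the $\zeta_j$ with multiplicity. It therefore equals $\chi(z)\sum_t\psi_tz^t$, where the series has radius of convergence at least $1$. Since $g$ decays geometrically, we may rearrange:
$$\Lambda_{F\mathcal B}(g)=\sum_t\psi_t\sum_i\chi_i\,g(t+i)=0.\qquad∎$$

**Lemma 10.** *Let $X$ be a $d\times d$ stochastic matrix with $d\ge3$, and let $0<\beta\le1/d$. There is an integer $t$ with $T_0\le t\le T_0\,(7d)!\,\lceil d/\beta^2\rceil^d$ such that $Y=X^t$ satisfies*
$$\|Y^d-Y^{d+1}\|=O(d^{3/2}\sqrt\beta).$$
*Here $\|\cdot\|$ is the maximum absolute row sum, and the implied constant is absolute.*

*Proof.* We use the theorem of Dmitriev and Dynkin [21] (see also [22]): every eigenvalue $\mu$ of a $d\times d$ stochastic matrix, with $d\ge3$, satisfies $|\operatorname{Im}\mu|\tan(\pi/d)\le1-\operatorname{Re}\mu$.

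Let $\lambda\ne0$ be an eigenvalue of $X$. By Dirichlet's approximation theorem, some $1\le\ell\le7d$ has $\lambda^\ell=\rho e^{i\phi}$ with $|\phi|\le1/d$. Applying the Dmitriev–Dynkin bound to $X^\ell$ gives
$$\frac{0.9\pi\rho|\phi|}d\le1-\rho+\frac{\rho|\phi|}{2d}.$$
So $\rho|\phi|\le d(1-\rho)/2$, and hence $|1-\lambda^\ell|\le d\log(1/\rho)$. For every multiple $t$ of $(7d)!$, it follows that
$$|1-\lambda^t|\le(t/\ell)\,|1-\lambda^\ell|\le d\,t\log(1/|\lambda|).$$

Consider the $d+1$ candidates $t=T_0(7d)!\lceil d/\beta^2\rceil^i$, for $0\le i\le d$. For each $\lambda$, at most one candidate puts $t\log(1/|\lambda|)$ in the interval $(\beta/d,1/\beta)$. Choose a candidate for which this happens for no $\lambda$. Every eigenvalue of $Y$ is then within $\beta$ of $0$ or within $\beta$ of $1$.

Put $\nu=d\beta\le1$. Let $\chi_0$, of degree $d_0$, be the factor of the characteristic polynomial of $Y$ belonging to the eigenvalues near $0$. Then
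$$\|\chi_0(Y)-Y^{d_0}\|\le(1+\beta)^d-1\le2\nu.$$
With $\mu_j$ ranging over the eigenvalues near $1$, define
$$G(z)=\prod_j\frac{z-\mu_j}{z-1-\nu},\qquad F(z)=(1-z)(1-G(z)).$$

On the disc $|z|\le1+\nu/2$ we have $|z-1-\nu|\ge\max\{|z-1|,\nu/2\}$. So each factor of $G$ has modulus at most $1+2/d$ and differs from $1$ by at most $2\nu/|z-1|$. Thus $|F|\le2e^2d\nu$ on this disc. By Parseval's identity on its boundary and Cauchy–Schwarz, the Taylor coefficients of $F$ have absolute sum $O(d\sqrt\nu)$. Hence $\|F(Y)\|=O(d\sqrt\nu)$.

By Cayley–Hamilton, $G(Y)\chi_0(Y)=0$. So $(\mathrm{Id}-Y)\chi_0(Y)=F(Y)\chi_0(Y)$, which has norm $O(d\sqrt\nu)$. Replacing $\chi_0(Y)$ by $Y^{d_0}$ on the left costs at most $4\nu$. Multiplying by $Y^{d-d_0}$ gives the claim. ∎

## 7 Discussion

The exponential plasticity rule of [1] survives the passage to discrete synapses. After stochastic rounding, it is optimal to leading order among all the rules considered here. Its prediction takes a different form, however. With experience, the probability of potentiation should fall while the size of each step stays fixed. Randomness then has a role in learning as well as in sampling, since deterministic rules need $\Omega(N)$ states.

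Our lower bounds rest on three modelling assumptions.

- **Locality.** Synapses are updated independently and receive no clock or shared learning rate. A population with several types of synapse is covered by counting the type as part of the state.
- **Order of presentation.** Accuracy is required for every order, as in [1]. For Hebbian rules the order is irrelevant. For rules with depression it matters, and tracking only recent frequencies is an easier task.
- **A fixed link.** Theorems 3 and 5 concern a fixed function of the difference of mean weights, which is what additive noise produces. Theorem 6 removes this restriction and shows that, for $M\ge\log N$, at most a factor of order $\log M$ can be saved.

We leave open whether a plausible NEMO circuit can realize that saving. We also do not know the best constant in Theorem 3 at a given error such as $1/25$.

## References

[1] M. Dabagia, D. Mitropolsky, C. H. Papadimitriou, S. S. Vempala. Coin-flipping in the brain: statistical learning with neuronal assemblies. arXiv:2406.07715, 2024.

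[2] C. H. Papadimitriou, S. S. Vempala, D. Mitropolsky, M. Collins, W. Maass. Brain computation by assemblies of neurons. *PNAS* 117, 2020.

[3] D. H. O'Connor, G. M. Wittenberg, S. S.-H. Wang. Graded bidirectional synaptic plasticity is composed of switch-like unitary events. *PNAS* 102, 2005.

[4] T. M. Bartol et al. Nanoconnectomic upper bound on the variability of synaptic plasticity. *eLife* 4, 2015.

[5] D. J. Amit, S. Fusi. Learning in neural networks with material synapses. *Neural Computation* 6, 1994.

[6] S. Fusi, P. J. Drew, L. F. Abbott. Cascade models of synaptically stored memories. *Neuron* 45, 2005.

[7] M. K. Benna, S. Fusi. Computational principles of biological memory. arXiv:1507.07580, 2015.

[8] S. Lahiri, S. Ganguli. A memory frontier for complex synapses. *NIPS*, 2013.

[9] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.

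[10] P. Flajolet. Approximate counting: a detailed analysis. *BIT* 25, 1985.

[11] Y. Hitron, M. Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369, 2019.

[12] J. Nelson, H. Yu. Optimal bounds for approximate counting. arXiv:2010.02116; *PODS*, 2022.

[13] D. Braess, W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA Journal of Numerical Analysis* 25, 2005.

[14] Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658, 2026.

[15] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[16] Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

[17] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal* 11, 1964.

[18] P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics* 3, 1990.

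[19] G. Camilli. Origin of the scaling constant $d=1.7$ in item response theory. *Journal of Educational and Behavioral Statistics* 19, 1994.

[20] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.

[21] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10, 1946.

[22] R. B. Kellogg, A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra and its Applications* 20, 1978.
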